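# THE WIDTH OF THE RECOVERY TRANSITION FOR INCOMPLETE MEASUREMENTS WITH OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the probability of exact recovery by $\ell_1-\ell_1$ minimization falls from almost one to almost zero when the matrix is fixed and signal and outliers have random supports and independent symmetric signs. For every real matrix we bound the width of this transition, at densities bounded away from one, by a coherence parameter times a squared logarithm. A weaker bound holds for complex matrices. For the cosine and Fourier matrices of size $N$, and for a random fixed fraction of their rows, with a fixed regularization parameter, the width is at most $\sqrt N$ non-zero entries up to logarithmic factors. The exponent $1/2$ is exact if the support is drawn by independent tosses of the same coin.

## 1. Introduction

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $A\in\mathbb F^{n,N}$, $n\le N$. A signal $x_0$ with $m$ non-zero entries is observed through $b:=Ax_0+e_0$, where $e_0$ contains $K$ outliers. Popilka, Setzer and Steidl [13] reconstruct $x_0$ by solving, for some $\lambda>0$,

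$$(\mathrm P_{1,1})\qquad \arg\min_x\ \|b-Ax\|_1+\lambda\|x\|_1 .$$

They prove that only the signs of $x_0$ and $e_0$ decide whether $x_0$ is a solution. They then estimate the probability of recovery, as a function of $(m,K)$, for the cosine matrix, the Fourier matrix and random selections of their rows. Such a diagram raises a question apart from the position of the transition: *how wide is the band in which the outcome is uncertain, and which property of $A$ controls this width?*

For Gaussian and Haar distributed matrices, conic integral geometry gives transitions of width $O(\sqrt N)$, cf. [1]. It relies on rotation invariance. Universality theorems extend the limiting position to matrices with independent entries [12], and they extend limiting estimation errors to nearly deterministic matrices [5]. The recent preprint [17] gives a criterion under which exact recovery by basis pursuit has the Gaussian limit curve. For structured matrices there are also extensive experiments [4, 11]. We know of no width bound of order $N^{1/2+o(1)}$ for the cosine or the Fourier matrix.

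The closest results for a fixed object concern monotone Boolean events. A transitive symmetry gives a width of order $1/\log N$ in the density [6]. For every binary linear code of minimum distance $d$, the decoding error probability has a transition of width $O(d^{-1/2})$, cf. [16].

We show that the width for $(\mathrm P_{1,1})$ is controlled by

$$\mu:=\max_{h\ne0}\frac{\max\{\lambda\|h\|_\infty,\|Ah\|_\infty\}}{\lambda\|h\|_1+\|Ah\|_1}.\tag{1}$$

This is a null space constant of order one as in [8], and it is bounded by the usual coherence parameters. Let the supports be uniformly distributed and the signs independent and symmetric. Suppose that recovery has probability at least $\varepsilon$ at $(m+\Delta,K+\Delta)$, where $m+\Delta\le(1-q)N$ and $K+\Delta\le(1-q)n$ for some $q>0$. Then recovery is unique and stable with probability at least $1-\varepsilon$ at $(m,K)$, provided that

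$$\Delta\ge C_{\varepsilon,q}\,\mu N\log^2N\quad(\mathbb F=\mathbb R),\qquad \Delta\ge C_{\varepsilon,q}\,\mu N\log^2N\,(1+\mu^2N\log^4N)\quad(\mathbb F=\mathbb C).$$

The matrix need not be random or symmetric. For the matrices of [13] with $n$ proportional to $N$ and fixed $\lambda$, both bounds are $N^{1/2+o(1)}$. Since $1/\mu$ plays the role of a minimum distance, the analogy with [16] would only suggest a width $\sqrt\mu$ in the density. The improvement to $\mu$ comes from the symmetry of the signs and fails without it.

In Section 2 we show that directions concentrated on few coordinates are unlikely to cause a failure as long as recovery has non-negligible probability. Section 3 treats the remaining directions and proves the main theorem. Section 4 applies it to the cosine and Fourier matrices and discusses its sharpness.

## 2. Concentrated Directions

Let $V\neq\{0\}$ be a subspace of $\mathbb F^M$, $M\ge2$, and set

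$$B:=\{v\in V:\|v\|_1=1\},\qquad \mu:=\max_{v\in B}\|v\|_\infty .$$

For $(\mathrm P_{1,1})$ we take $M=N+n$ and $V=\{(\lambda h,-Ah):h\in\mathbb F^N\}$, which gives (1). A *pattern* is a vector $s\in\mathbb F^M$ with $|s_j|\in\{0,1\}$. We denote its support by $S$ and define

$$\Phi_s(v):=\sum_{j\in S}\operatorname{Re}(\bar s_jv_j)+\sum_{j\notin S}|v_j|,\qquad \gamma(s):=\min_{v\in B}\Phi_s(v).$$

The following standard criterion contains the sign invariance of [13].

**Proposition 2.1.** *Let $s=\operatorname{sgn}(x_0,e_0)$. Then $x_0$ solves $(\mathrm P_{1,1})$ with $b=Ax_0+e_0$ if and only if $\gamma(s)\ge0$. If $\gamma(s)>0$ and $b=Ax_0+e_0+z_0$, then every solution $\hat x$ satisfies*

$$\lambda\|\hat x-x_0\|_1\le 2\|z_0\|_1/\gamma(s).$$

*Proof.* Put $w:=(\lambda x_0,e_0)$ and $v:=(\lambda h,-Ah)$. For $z_0=0$ the functional at $x_0+h$ equals $\|w+v\|_1$. The directional derivative of the $\ell_1$–norm at $w$ is $\Phi_s$, which proves the first claim. By convexity, $\|w+v\|_1\ge\|w\|_1+\gamma(s)\|v\|_1$. Adding $z_0$ changes the functional by at most $\|z_0\|_1$, so that a minimizer fulfills $\gamma(s)\|v\|_1\le2\|z_0\|_1$. □

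**Random patterns.** For $p\in[0,1]^M$, let $\mathbb P_p$ be the law of $s_j:=\xi_j\sigma_j\omega_j$, where all factors are independent and

- $\xi_j\in\{0,1\}$ equals $1$ with probability $p_j$,
- $\sigma_j$ is uniform on $\{-1,1\}$,
- $\omega_j\in\mathbb F$ has modulus one and an arbitrary fixed law.

Thus $s$ and $-s$ have the same law. Changing $s_j$ changes $\Phi_s(v)$ by at most $2|v_j|$. Making a zero entry of $s$ non-zero cannot increase $\Phi_s(v)$, so $\mathbb P_p(\gamma\ge0)$ is non-increasing in every $p_j$.

Throughout, $0<\varepsilon\le1/2$, $L:=\log(2/\varepsilon)$ and $0<q<1$. In Sections 2 and 3, $C$ denotes absolute constants.

We use the following case of the Marton–Talagrand concentration inequality [2, Theorem 8.6]. Let $X(s)=\min_{y\in Y}\sum_jf_j(s_j,y)$, where changing $s_j$ changes $f_j(s_j,y)$ by at most $c_j(y)$ and $\sum_jc_j(y)^2\le\nu^2$ for all $y$. Then

$$\mathbb P\big(\pm(X-\mathbb EX)\ge t\big)\le e^{-t^2/(2\nu^2)},\qquad t>0.\tag{2}$$

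In particular,

$$\mathbb P(X\ge0)\ge\varepsilon\quad\Longrightarrow\quad\mathbb EX\ge-\nu\sqrt{2L}.\tag{3}$$

Our second tool is Maurey's empirical method, cf. [3]. It was used for Fourier measurements in [14].

**Lemma 2.2.** *For $0<\tau\le\mu$, the set $B$ is a union of at most $\exp\big(C(\mu/\tau)^2\log^2M\big)$ compact sets of $\ell_\infty$–diameter at most $\tau$.*

*Proof.* Every coordinate functional has norm at most $\mu$ on $(V,\|\cdot\|_1)$. By the Hahn–Banach theorem there is a matrix $G$ with

$$|G_{jl}|\le\mu,\qquad Gv=v\quad\text{for all }v\in V.\tag{4}$$

Let $v\in B$. Then $v/2$ is a convex combination of $0$ and the unit coordinate vectors multiplied by $\pm1$ or $\pm i$. Let $y$ be the average of $t$ independent samples from this combination. By Hoeffding's inequality, the real or imaginary part of a given coordinate of $2Gy-v$ exceeds $\tau/4$ in modulus with probability at most $2\exp(-t\tau^2/(128\mu^2))$.

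Take the least integer $t>128(\mu/\tau)^2\log(4M)$. Then some realization satisfies $\|2Gy-v\|_\infty\le\tau/2$, and there are at most $(4M+1)^t$ possible vectors $y$. □

Set

$$R:=C_0\,\frac{\mu}{q}\,\big(\log^2M+\sqrt L\big),\tag{5}$$

where $C_0$ is a sufficiently large absolute constant. In general one only has $\|v\|_2\le\sqrt\mu$ on $B$. The next proposition allows us to discard all directions with $\|v\|_2\ge R$. The idea is to compare the worst directions for $s$ and for $-s$. If they share their large entries, these cancel in the difference, which would then cause a failure.

**Proposition 2.3.** *Let $p_j\le1-q$ for all $j$ and $\mathbb P_p(\gamma\ge0)\ge\varepsilon$. Then, with probability at least $1-\varepsilon/2$,*

$$\Phi_s(v)\ge R\sqrt L\qquad\text{for all }v\in B\text{ with }\|v\|_2\ge R.$$

*Proof.* Let $J:=\lceil\log_2(8M)\rceil$. Let $\tau$ run through $\mu,\mu/2,\dots,2^{-J}\mu$ and $r$ through $1,1/2,\dots,2^{-J}$. A *cell* of type $(\tau,r)$ is a non-empty intersection of a set from Lemma 2.2 with $\{\|v\|_2\le r\}$.

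Fix such a cell $\mathcal C$ and put

$$F(s):=\min_{v\in\mathcal C}\Phi_s(v),\qquad u_j:=\Big(\min_{v\in\mathcal C}|v_j|-\tau/2\Big)_+ .$$

For all $v,v'\in\mathcal C$ we have

$$(|v_j|-2\tau)_+\le u_j\le|v_j|,\qquad |v_j|+|v'_j|-|v_j-v'_j|\ge2u_j .$$

Moreover,

$$\Phi_s(v)+\Phi_{-s}(v')=\Phi_s(v-v')+\sum_{j\notin S}\big(|v_j|+|v_j'|-|v_j-v_j'|\big).$$

Since $v-v'\in V$, the variable

$$X:=F(s)+F(-s)-2\sum_{j\notin S}u_j$$

is non-negative whenever $\gamma(s)\ge0$. It is a minimum over pairs $(v,v')$ to which (3) applies with $c_j=2|v_j|+2|v'_j|+2u_j$ and $\nu=6r$. Using $\mathbb EF(-s)=\mathbb EF(s)$ and $1-p_j\ge q$, we obtain

$$\mathbb EF\ge q\|u\|_1-3r\sqrt{2L}.$$

Now apply (2) to $F$ with $\nu=2r$. Allot the probability $\varepsilon/(2J+2)$ to each $\tau$ and divide it equally among the cells with this $\tau$. By Lemma 2.2, with probability at least $1-\varepsilon/2$, all cells satisfy

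$$F\ge q\|u\|_1-Cr\Big(\frac\mu\tau\log M+\sqrt L\Big).$$

Every $v\in B$ has $M^{-1/2}\le\|v\|_2\le1$. For every $\tau$ it therefore lies in a cell with $r\le2\|v\|_2$. Hence, on this event, for all $v\in B$ and all $\tau$,

$$\Phi_s(v)\ge q\sum_j(|v_j|-2\tau)_+-C\|v\|_2\Big(\frac\mu\tau\log M+\sqrt L\Big).\tag{6}$$

We multiply (6) by $\tau$ and sum over $\tau$. If $|v_j|\ge4\cdot2^{-J}\mu$, then one of our values satisfies $|v_j|/8<\tau\le|v_j|/4$, and for this value $\tau(|v_j|-2\tau)\ge|v_j|^2/16$. The other coordinates contribute at most $4\cdot2^{-J}\mu\le1/(2M)\le\|v\|_2^2/2$ to $\|v\|_2^2$. Consequently,

$$\Big(\sum\tau\Big)\Phi_s(v)\ge\frac q{32}\|v\|_2^2-C\mu\|v\|_2\big(\log^2M+\sqrt L\big).$$

For $\|v\|_2\ge R$ and large $C_0$, the right-hand side is at least $qR^2/64\ge2\mu R\sqrt L$. Since $\sum\tau\le2\mu$, the claim follows. □

## 3. Width of the Transition

It remains to consider

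$$Z:=\{v\in B:\|v\|_2\le R\},\qquad f(s):=\min_{v\in Z}\Phi_s(v),$$

where we assume for the moment that $Z$ is non-empty. By (2), $f$ fluctuates on the scale $R$. We therefore need a lower bound for the speed

$$D(p):=-\sum_j\frac{\partial}{\partial p_j}\mathbb E_pf$$

at which its mean decreases.

**Real matrices.** We differentiate as in Russo's formula [15]. In the real case, an entry of the wrong sign contributes just like an entry outside the support.

**Proposition 3.1.** *For both fields, $D(p)\ge\mathbb E_p\min_{v\in Z}\|v_{S^c}\|_1$. For $\mathbb F=\mathbb R$ we also have $D(p)\ge(1+\mathbb E_pf)/2$.*

*Proof.* Let $f_j(a)$ denote the value of $f$ after replacing $s_j$ by $a$. Since $\mathbb E_pf$ is affine in each $p_j$, we have $D(p)=\sum_j\mathbb E_pD_j$, where

$$D_j:=f_j(0)-\tfrac12\mathbb E_{\omega_j}\big[f_j(\omega_j)+f_j(-\omega_j)\big]\ge0 .$$

Let $v$ be a minimizer for $s$. If $s_j=0$, then $f_j(\pm\omega_j)\le f(s)-|v_j|\pm\operatorname{Re}(\bar\omega_jv_j)$. Hence $D_j\ge|v_j|$, which proves the first claim.

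Now let $\mathbb F=\mathbb R$ and $s_jv_j>0$. Then $f_j(0)\ge f(s)=f_j(s_j)$ and $f_j(-s_j)\le f(s)-2|v_j|$, so again $D_j\ge|v_j|$. The coordinates with $s_j=0$ or $s_jv_j>0$ contribute $|v_j|$ to $\Phi_s(v)$, and all others contribute $-|v_j|$. Since $\|v\|_1=1$, the former carry the mass $(1+f(s))/2$. □

**Complex matrices.** Here we have to bound the mass outside the support directly. A bound of this kind is also a step in [17]. We derive ours from the assumption that recovery has non-negligible probability.

We need the contraction principle, cf. [10, Chapter 4]. For real continuous functions $c,a_j$ on a compact set,

$$\mathbb E_\sigma\max_v\Big[c(v)+\sum_j\sigma_j|a_j(v)|\Big]\le\mathbb E_\sigma\max_v\Big[c(v)+\sum_j\sigma_ja_j(v)\Big].\tag{7}$$

The additive term causes no difficulty. One averages over one sign at a time and uses $|a_j(v)|-|a_j(v')|\le|a_j(v)-a_j(v')|$ together with the symmetry in $v,v'$.

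**Proposition 3.2.** *Let $\mathbb F=\mathbb C$, $p_j\le1-q$ for all $j$ and $\mathbb P_p(\gamma\ge0)\ge\varepsilon$. Let $k\ge1024MR^2+1/q$ be an integer with $R\sqrt{kL}\le1/112$. Then*

$$\eta:=\mathbb E_p\min_{v\in Z}\|v_{S^c}\|_1\ge\frac1{12k}.$$

*Proof.* Let the set $T$ contain each $j$ independently with probability $p_jk/(k-1)\le1$. Split $T$ into classes $T_1,\dots,T_k$ by colouring its elements independently and uniformly. Then $T\setminus T_1$ has the law of $S$. Put $a_j(v):=\operatorname{Re}(\bar\omega_jv_j)$ and

$$W:=\mathbb E\max_{v\in Z}\Big[\sum_{j\in T_1}\sigma_ja_j(v)-\|v_{T^c}\|_1\Big].$$

We estimate $W$ from both sides.

Condition on $T$ and $\omega$. Replacing $1/k$ by an independent copy of $1_{T_1}(j)$, symmetrizing and applying (7) gives

$$\mathbb E\max_{v\in Z}\Big[\sum_{j\in T}\Big(\frac1k-1_{T_1}(j)\Big)|a_j(v)|-2\|v_{T^c}\|_1\Big]\le2W.$$

On the left, insert a vector $v\in Z$ of least mass outside $T\setminus T_1$. Replacing it by $iv$ if necessary, we may assume that $\sum_{j=1}^M|a_j(v)|\ge1/2$. The bracket is then at least $1/(2k)-3\|v_{T^c\cup T_1}\|_1$. Thus

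$$kW\ge\tfrac14-\tfrac32k\eta.\tag{8}$$

For the upper bound, let $v^{(l)}$ attain the maximum in the definition of $W$ with $T_l$ in place of $T_1$. We choose it as follows. Take a new independent random sign $\rho_l$, select a maximizer for the signs $(\rho_l\sigma_j)_{j\in T_l}$, and multiply it by $\rho_l$. This is admissible since $Z=-Z$. Given $T$, the colouring and $\omega$, the vectors $v^{(l)}$ are independent and centred, and $v^{(l)}$ is independent of the $\sigma_j$ with $j\notin T_l$. Hence $y:=\sum_lv^{(l)}\in V$ satisfies

$$\mathbb E\|y\|_2^2\le kR^2,\qquad \mathbb E\Big[\sum_{j\in T}\sigma_ja_j(y)-\|y_{T^c}\|_1\Big]\ge kW.$$

Delete each element of $T$ with probability $1/k$, independently of everything else. Let $s_j:=\sigma_j\omega_j$ on the remaining set and $s_j:=0$ elsewhere. Then $s$ has the law $\mathbb P_p$, and

$$\mathbb E[-\Phi_s(-y)]\ge kW-\frac2k\mathbb E\|y\|_1\ge kW-2R\sqrt{M/k}\ge kW-\frac1{16}.$$

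On the other hand, $-\Phi_s(-y)\le\|y\|_2\,g(s)$, where

$$g(s):=-\min\{\Phi_s(v):v\in V,\ \|v\|_2\le1\}\ge0.$$

This function vanishes when $\gamma(s)\ge0$. By (3) and (2) with $\nu=2$, its mean is at most $2\sqrt{2L}$ and its variance at most $16$. As $L\ge\log4$, it follows that $\mathbb Eg^2\le49L$. The Cauchy–Schwarz inequality yields

$$kW\le\frac1{16}+7R\sqrt{kL}\le\frac18 .$$

Together with (8), this proves the assertion. □

**The main result.** With $R$ from (5) and $k:=\lceil1024MR^2+1/q\rceil$, define

$$\delta:=\begin{cases}28\,R\sqrt L&\text{for }\mathbb F=\mathbb R,\\ 84\,kR\sqrt L&\text{for }\mathbb F=\mathbb C.\end{cases}\tag{9}$$

We write $p+t$ for the vector with entries $p_j+t$.

**Theorem 3.3.** *Let $V\ne\{0\}$ be any subspace of $\mathbb F^M$ and let $0\le p_j\le1-q-\delta$ for all $j$. Then*

$$\mathbb P_{p+\delta}(\gamma\ge0)\ge\varepsilon\quad\Longrightarrow\quad\mathbb P_p\big(\gamma\ge R\sqrt L\big)\ge1-\varepsilon .$$

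*Proof.* By monotonicity, $\mathbb P_{p+t}(\gamma\ge0)\ge\varepsilon$ for all $t\in[0,\delta]$. In view of Proposition 2.3, it suffices to show that $f\ge R\sqrt L$ with $\mathbb P_p$–probability at least $1-\varepsilon/2$, and we may assume that $Z\neq\emptyset$.

Since $f\ge\gamma$, implication (3) with $\nu=2R$ gives

$$\mathbb E_{p+t}f\ge-3R\sqrt L,\qquad t\in[0,\delta].$$

Note that $\delta\le1$. In the real case this implies $3R\sqrt L\le1/2$, so $D(p+t)\ge1/4$ by Proposition 3.1. In the complex case $k\ge2$ and $R\sqrt{kL}\le1/(84\sqrt2)\le1/112$, so $D(p+t)\ge1/(12k)$ by Propositions 3.1 and 3.2. Integrating over $t$, we obtain in both cases

$$\mathbb E_pf\ge\mathbb E_{p+\delta}f+7R\sqrt L\ge4R\sqrt L .$$

By (2), the probability that $f<R\sqrt L$ is at most $e^{-9L/8}\le\varepsilon/2$. □

We now return to prescribed sparsities, as in [13]. Let $\mathbb P_{m,K}$ be the model in which the supports of $x_0$ and $e_0$ are independent and uniformly distributed with sizes $m$ and $K$. The phases $\sigma_j\omega_j$ are as before and the magnitudes are arbitrary.

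**Corollary 3.4.** *Let $R$, $L$ and $\delta$ be formed with $\mu$ from (1), with $M=N+n$ and with $\varepsilon/4$ in place of $\varepsilon$. Let $\Delta\ge\delta N$ be an integer such that $m+\Delta\le(1-q)N$ and $K+\Delta\le(1-q)n$. Suppose that $x_0$ solves $(\mathrm P_{1,1})$ with $\mathbb P_{m+\Delta,K+\Delta}$–probability at least $\varepsilon$.*

*Then, with $\mathbb P_{m,K}$–probability at least $1-\varepsilon$, $x_0$ is the unique solution. On the same event, for every additional noise $z_0$, every solution satisfies $\lambda\|\hat x-x_0\|_1\le2\|z_0\|_1/(R\sqrt L)$.*

*Proof.* A binomial variable with integer mean has this mean as a median [9]. Let $p$ equal $m/N$ on the signal coordinates and $K/n$ on the outlier coordinates. Define $p'$ in the same way from $(m+\Delta,K+\Delta)$. Then $p+\delta\le p'$ componentwise.

Under $\mathbb P_{p'}$, both supports are at most as large as their means with probability at least $1/4$. Given their sizes, they are uniform. By monotonicity, $\mathbb P_{p+\delta}(\gamma\ge0)\ge\mathbb P_{p'}(\gamma\ge0)\ge\varepsilon/4$. The other half of the median property and Theorem 3.3 give

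$$\tfrac14\,\mathbb P_{m,K}\big(\gamma<R\sqrt L\big)\le\mathbb P_p\big(\gamma<R\sqrt L\big)\le\varepsilon/4 .$$

Now apply Proposition 2.1. □

Theorem 3.3 also covers basis pursuit. There $V=\ker A$, and for unit columns $\mu$ is at most the mutual coherence of $A$.

## 4. Examples

**Cosine and Fourier matrices.** Let $U\in\mathbb F^{N,N}$, $N\ge2$, be unitary with entries of modulus at most $\sqrt{2/N}$. This includes the cosine matrix $C_N$ of type II and the Fourier matrix $F_N$. Let $A$ consist of $n\ge\theta N$ distinct rows of $U$, chosen uniformly at random. We fix $\theta,\lambda>0$ and $q$, and constants may now depend on them. Define the exponent $\beta$ as follows.

| | $n=N$ | $n<N$ |
|---|---|---|
| $\mathbb F=\mathbb R$ | $2$ | $5/2$ |
| $\mathbb F=\mathbb C$ | $6$ | $15/2$ |

**Proposition 4.1.** *Except for a set of row selections of probability at most $4N^{-2}$, which is empty for $n=N$, the matrix $A$ has the following property. For all $\varepsilon\in[1/N,1/2]$, the number $\delta$ in Corollary 3.4 satisfies*

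$$\delta N\le C\sqrt{N\log(2/\varepsilon)}\,\log^\beta N .$$

*Proof.* Put $\alpha:=\sqrt{2/N}$ and $\rho:=n/N$. Let $\kappa$ be the largest modulus of an entry of $A^*A-\rho I$. Then

$$\|Ah\|_\infty\le\alpha\|h\|_1,\qquad \rho\|h\|_\infty\le\alpha\|Ah\|_1+\kappa\|h\|_1 ,$$

so that

$$\mu\le\max\{\alpha/\lambda,\ \lambda\alpha/\rho,\ \kappa/\rho\}.$$

For $n=N$ we have $\kappa=0$ and $\mu\le C/\sqrt N$.

In general, an entry of $A^*A$ is a sum of $n$ numbers of modulus at most $2/N$, sampled without replacement, and $\mathbb EA^*A=\rho I$. By Hoeffding's inequality [7], applied to the real and imaginary parts, it deviates from its mean by more than $t$ with probability at most $4\exp(-t^2N^2/(16n))$. Taking $t=8\sqrt{n\log N}/N$ and a union bound gives $\mu\le C\sqrt{(\log N)/N}$ with probability at least $1-4N^{-2}$. It remains to insert these bounds into (5) and (9). □

For independently drawn supports we can determine the exponent of the width. Let all $p_j$ equal a common value $p$, and let $\Pi(p)$ be the probability that $x_0$ solves $(\mathrm P_{1,1})$.

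**Proposition 4.2.** *Let $A$ be a non-exceptional matrix from the proof of Proposition 4.1, and let $N$ be sufficiently large. Then there are unique densities $p_-<p_+$ with $\Pi(p_-)=3/4$ and $\Pi(p_+)=1/4$, and*

$$\frac{c}{\sqrt N\,\log N}\le p_+-p_-\le\frac{C\log^\beta N}{\sqrt N}$$

*with constants $c,C>0$ depending only on $\theta$ and $\lambda$.*

*Proof.* We first confine the transition. The space $V$ has codimension $n\le M/2$. For $p=3/4$, with probability $1-o(1)$, the vectors of $V$ supported in $S$ form a space of dimension at least three. If $\gamma(s)\ge0$, then $\sum_j\sigma_j\bar\omega_jv_j=0$ for all these vectors. Given $S$ and $\omega$, this determines three of the signs by the others. Hence $\Pi(3/4)\le1/8+o(1)$.

For small $p$ we use $\Phi_s(v)\ge1-2\|v_S\|_1$ on $B$. Symmetrization and (7), applied to the real and imaginary parts of $v$, together with (4) give

$$\mathbb E\max_{v\in B}\|v_S\|_1\le2p+4\,\mathbb E\max_l\Big|\sum_{j\in S}\sigma_jG_{jl}\Big|\le2p+C\mu\sqrt{pM\log M}.$$

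For $p_0:=c/\log^2N$ with small $c$, this is at most $1/8$. By Markov's inequality, $\Pi(p_0)\ge3/4$.

Thus $\Pi$ is a non-constant, non-increasing polynomial on $[0,1]$. The densities $p_\pm$ therefore exist, are unique and lie in $[p_0,3/4]$. The upper bound follows from Theorem 3.3 with $\varepsilon=q=1/4$, applied at $p=p_+-\delta$, which is non-negative for large $N$.

For the lower bound, differentiation and the Cauchy–Schwarz inequality give

$$|\Pi'(p)|=\frac{\big|\mathbb E_p\big[1_{\{\gamma\ge0\}}(|S|-pM)\big]\big|}{p(1-p)}\le\sqrt{\frac{M}{p(1-p)}}\le C\sqrt N\log N$$

on $[p_0,3/4]$. Since $\Pi$ drops by $1/2$ between $p_-$ and $p_+$, the claim follows. □

**The role of the assumptions.** If $V$ is a coordinate axis, then $\mu=1$ and $\Pi(p)=1-p$, so some condition on the matrix is needed.

Next let $V\subset\mathbb R^M$ consist of the constant vectors, so that $\mu=1/M$. If all non-zero signs were $+1$, recovery would hold exactly for $|S|\le M/2$. The width would then be of order $\sqrt\mu$, so the symmetry of the signs cannot be dropped. With symmetric signs, recovery holds exactly if $|\sum_js_j|\le M-|S|$. The transition now takes place where $q=1-p$ is of order $M^{-1/2}$, and its width is of order $M^{-1/2}=\mu/q$. Hence the factor $1/q$ in (5) is needed as well.

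Our results do not locate the transition, and the constants are too large to be informative for the size $N=64$ used in [13]. The two outlier values in the complex experiments there need not be antipodal, so our symmetric phases idealize that setting. The total variation functionals of [13] are not covered, since the gradient signs of an image are not independent. We do not know whether the logarithmic factors can be removed, and for prescribed $(m,K)$ we have proved only the upper bound.
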